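# The Sharp Threshold for Matrix Completion with Side Information: Perfect Recovery by Packing Feature Bases

Claude

*Autonomous unpublished manuscript*

## Abstract

Known guarantees for completing a rank-$r$ matrix with side information of dimensions $r_a$ and $r_b$ assume incoherence, and they give the number of observed entries only up to coherence, logarithmic and constant factors. We determine this number up to a factor $1+o(1)$. Reveal uniformly random entries one at a time, and stop when they contain $2r$ disjoint groups, $r$ whose row features span $\mathbb R^{r_a}$ and $r$ whose column features span $\mathbb R^{r_b}$. We prove that almost every target matrix becomes uniquely determined at $1+o(1)$ times this stopping time. The features may be sparse, repeated or highly coherent. We need only that no $r$-dimensional subspace contains a fixed fraction of them, and that $r$ is smaller than $r_a+r_b$ by a polylogarithmic factor. For $r\gg\ln(r_a+r_b)$ the threshold is $r\Gamma$, where $\Gamma$ is an explicit effective dimension of the side information. The result is information-theoretic.

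## 1 Introduction

In matrix completion with side information, an unknown matrix has the form $M=AZ_0B^\top$. The feature matrices $A\in\mathbb R^{n\times r_a}$ and $B\in\mathbb R^{m\times r_b}$ are known, $Z_0$ has rank $r$, and a few random entries of $M$ are observed. Xu, Jin and Zhou [1] showed that $O(r(r_a+r_b)\ln(r_a+r_b)\ln(n+m))$ entries give perfect recovery when $A$, $B$ and $M$ are incoherent.

This bound and its refinements do not say how many entries a given pair of feature matrices requires. The answer depends on more than the dimensions, as three cases show.

- *Dense features* in general position should need about one observation per unknown parameter.
- *Indicator features*, such as $A=I$, must all be observed, which leads to a coupon collector problem.
- *Rare features*, such as infrequent words, can be learned only from a few rows. When both sides have them, rows and columns compete for the same observations.

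We show that one combinatorial rule covers all of these cases and their mixtures. Write $Z_0=XY^\top$. To determine a column of $X$ one needs observations whose row features span $\mathbb R^{r_a}$, and similarly for $Y$. Each observation is a single equation, so it should be charged to only one of these $2r$ columns. Our main theorem says that, for random observations, this accounting is asymptotically exact. It predicts when $M$ becomes the only consistent matrix of rank at most $r$, and it does so at every rank in our range, including $r=1$.

The sample complexity therefore depends, to first order, only on which sets of feature vectors are linearly independent. Coherence and conditioning play no role. The rule can be tested in polynomial time from the features and the observed positions, without seeing any value of $M$.

Section 2 discusses earlier work, Section 3 states the results, and Section 4 computes the threshold in examples. The supplementary material contains the proofs.

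## 2 Related work

**Matrix Completion with Side Information** The model was introduced in [1] and, under the name inductive matrix completion, in [2]. Chen [3] removed the joint incoherence condition of [1]. Nonconvex methods are analyzed in [4, 5], and Yang and Ma [6] treat noise and inexact features. Without side information, the optimal order $\mu rn\ln n$ for $\mu$-incoherent matrices was reached recently [7, 8]. These works give efficient algorithms and bounds over incoherent classes. They do not locate the threshold for given features.

**Identifiability and Rigidity** Completability of generic matrices was related to rigidity and algebraic matroids in [9, 10]. Sharp thresholds are known for rigidity of random graphs in fixed and in growing dimension [11, 12], and for tensors of fixed rank [13]. In these models each vertex has its own free parameters, and the proofs grow a large clique in the closure of the graph. Side information ties the rows together by an arbitrary pattern of linear relations, and most rows may never be observed.

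Two other special cases are understood. If every observation comes with fresh generic features, counting parameters gives the answer [14]. If the rank constraint is absent, the problem is erasure decoding of a tensor code, for which capacity results appear in [15].

**Techniques** We use several known ideas:

- the matroid union theorem [16];
- random pinning to remove correlations [17, 18];
- the passage from small corank to a dense closure [11];
- concavity of the Poisson extension of matroid rank [19];
- Aldous's variance bound for monotone hitting times [20].

Our treatment of large ranks follows the principle that finiteness in rank $r+1$ gives uniqueness in rank $r$ [21, 22, 13]. Theorem 2 is in the spirit of Karger's sampling theorem for base packing [23]. The main new steps are Lemma 7, which compares the observations with generic linear equations at the level of exact solvability, and Lemmas 9 and 10, which remove spurious solutions at bounded rank.

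## 3 The Sharp Threshold with Side Information

### 3.1 Recovery and Packing

Let $A$ and $B$ have full column rank, with rows $a_1,\dots,a_n$ and $b_1,\dots,b_m$. We write $A_I$ for the rows of $A$ indexed by $I$. The first assumption is that of [1], and the second replaces incoherence.

**Assumption A**: $M=AZ_0B^\top$ and $Z_0=XY^\top$, where $X\in\mathbb R^{r_a\times r}$ and $Y\in\mathbb R^{r_b\times r}$.

**Assumption B**: no linear subspace of dimension at most $r$ contains more than $\eta n$ rows of $A$, or more than $\eta m$ rows of $B$.

We call $M$ *generic* if the entries of $X$ and $Y$ are algebraically independent over the field generated by the entries of $A$ and $B$. This excludes a set of pairs $(X,Y)$ of measure zero. The features themselves need not be generic.

Positions $e_1,e_2,\dots$ are drawn independently and uniformly from $[n]\times[m]$. Let $\Omega_N$ be the list of the first $N$, with repetitions kept. The recovery problem is

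$$\text{find } Z\in\mathbb R^{r_a\times r_b}\quad\text{s.t.}\quad \operatorname{rank}Z\le r,\qquad a_i^\top Zb_j=M_{ij}\ \text{ for all }(i,j)\in\Omega_N. \tag{1}$$

Let $\tau_{\rm rec}$ be the first $N$ for which $Z_0$ is the only solution of (1).

A list of positions is **$r$-packed** if it contains $2r$ disjoint sublists such that the vectors $a_i$ span $\mathbb R^{r_a}$ in each of the first $r$, and the vectors $b_j$ span $\mathbb R^{r_b}$ in each of the others. Let $\tau_r$ be the first $N$ for which $\Omega_N$ is $r$-packed.

For $I\subseteq[n]$ and $J\subseteq[m]$, put

$$\operatorname{def}(I,J)=(r_a-\operatorname{rank}A_I)+(r_b-\operatorname{rank}B_J).$$

The matroid union theorem [16] says that, for matroids on $S$ with rank functions $\rho_l$, the largest total size of disjoint independent sets, one from each matroid, is $\min_{W\subseteq S}(|S\setminus W|+\sum_l\rho_l(W))$. Hence a list $S$ is $r$-packed if and only if

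$$|S\setminus(I\times J)|\ \ge\ r\operatorname{def}(I,J)\qquad\text{for all }I,J. \tag{2}$$

The matroid partition algorithm tests this with polynomially many rank computations.

### 3.2 Theoretical Results

**Theorem 1.** *For every $\delta>0$ there is $c>0$ with the following property. Suppose that Assumptions A and B hold, that $M$ is generic, and that*

$$\eta\le c,\qquad 1\le r\le \frac{c\,(r_a+r_b)}{\ln^3(r_a+r_b)}.$$

*Then, with probability at least $1-\delta$,*

$$(1-\delta)\,\tau_r\ \le\ \tau_{\rm rec}\ \le\ (1+\delta)\,\tau_r,$$

*and (1) has infinitely many solutions for every $N<(1-\delta)\tau_r$.*

The constant $c$ depends on $\delta$ alone. To evaluate $\tau_r$, define the *effective dimension*

$$\Gamma=\max_{|I||J|<nm}\ \frac{\operatorname{def}(I,J)}{1-|I||J|/(nm)}. \tag{3}$$

**Theorem 2.** *For all $A$, $B$ and $r$, all $0<\delta<1$ and all $z>0$,*

$$\mathbb P\big[\tau_r\le(1-\delta)r\Gamma\big]\le e^{-\delta^2r/2},\qquad 
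\mathbb P\Big[\tau_r>\big\lceil (r+\sqrt{2rz}+2z)\,\Gamma\big\rceil\Big]\le 2r(r_a+r_b)e^{-z}.$$

Taking $z=3\ln(r_a+r_b)$ and combining the theorems gives an explicit threshold.

**Corollary 1.** *Consider a sequence of generic instances with $\eta\to0$ and $\ln(r_a+r_b)\ll r\ll(r_a+r_b)/\ln^3(r_a+r_b)$. Then $\tau_{\rm rec}/(r\Gamma)\to1$ in probability.*

To compare with [1, 3], let $A$ and $B$ have orthonormal columns, with $\|a_i\|^2\le\mu_{AB}r_a/n$ and $\|b_j\|^2\le\mu_{AB}r_b/m$. Since $r_a-\operatorname{rank}A_I\le\sum_{i\notin I}\|a_i\|^2$, we have

$$r_a+r_b\le\Gamma\le\mu_{AB}(r_a+r_b).$$

Rescaling the feature vectors can make $\mu_{AB}$ arbitrarily large as $n$ grows, while $\Gamma$ does not change. The coherence of $M$ does not appear, and the logarithm in Theorem 2 is added to $r$ instead of multiplying it. Unlike [1, 3], we do not give a polynomial-time algorithm that solves (1) at this sample size.

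### 3.3 Application to Multi-Label Learning

Let the rows be instances with features $A$, let the columns be $m$ labels, and take $B=I$ as in [1]. We regard $M$ as a matrix of real label scores. For fixed $I$ the ratio in (3) is monotone in $|J|$, so

$$\Gamma=\max\{r_a+m,\ \Gamma_A\},\qquad \Gamma_A=\max_{|I|<n}\frac{r_a-\operatorname{rank}A_I}{1-|I|/n}.$$

In the range of Corollary 1, all scores, including those of unlabeled instances, are determined after $(1+o(1))\,r\max\{r_a+m,\Gamma_A\}$ observations and not before. The first term counts parameters, and the second measures the rarest group of features. While the second dominates, adding labels has no first-order effect on the total number of observations needed.

## 4 Examples

### 4.1 Features in General Position

Suppose that every $r_a$ rows of $A$ and every $r_b$ rows of $B$ are independent. Then $\operatorname{rank}A_I\ge r_a|I|/n$, and likewise for $B$, so $\Gamma=r_a+r_b$. If also $r_a=o(n)$ and $r_b=o(m)$, filling the $2r$ groups greedily wastes a vanishing fraction of the samples. Theorem 1 then gives the threshold $r(r_a+r_b)$ for small ranks as well.

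### 4.2 Rare Features

Let $A=B$ be block diagonal, with two blocks in general position. Each block has $s>r$ columns, and they have $(1-\theta)n$ and $\theta n\ge s$ rows, where $\theta\le1/2$. Bound the rank within each block linearly, as above. The resulting ratio is monotone in the number of indices chosen from each block, so (3) is attained at unions of blocks. This gives

$$\Gamma=\max\Big\{4s,\ \frac{2s}{\theta(2-\theta)}\Big\}.$$

In the range of Corollary 1, rarity thus costs nothing until $\theta$ falls below $1-1/\sqrt2$. Below that point the cost exceeds the value $rs/\theta$ obtained by considering each side separately.

### 4.3 The Role of the Hypotheses

Assumption B cannot be dropped. Take the setting of Section 4.1 with $r\ll r_b\ll r_a$, and replace half of the rows of $B$ by zero. Then $\tau_r\sim rr_a$, but half of the observations carry no information, so about $2rr_a$ are necessary.

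Random sampling is needed too. For $A=B=I$, two large fully observed diagonal blocks are $r$-packed, yet they leave the other two blocks undetermined.

## 5 Conclusion

For generic targets and features satisfying Assumption B, the number of random entries needed for perfect recovery is, to first order, the number needed to pack $r$ bases on each side. The result concerns exact real observations. Efficient recovery at this threshold for general features, and stability under noise, are not addressed here.

## References

[1] M. Xu, R. Jin, and Z.-H. Zhou. Speedup matrix completion with side information: Application to multi-label learning. In *NIPS*, 2013.

[2] P. Jain and I. Dhillon. Provable inductive matrix completion. arXiv:1306.0626.

[3] Y. Chen. Incoherence-optimal matrix completion. *IEEE TIT*, 2015.

[4] X. Zhang, S. Du, and Q. Gu. Fast and sample efficient inductive matrix completion via multi-phase Procrustes flow. In *ICML*, 2018.

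[5] P. Zilber and B. Nadler. Inductive matrix completion: No bad local minima and a fast algorithm. In *ICML*, 2022.

[6] Y. Yang and C. Ma. Sample-efficient inductive matrix completion with noise and inexact side-information. arXiv:2605.17189.

[7] E. Hariri. Optimal matrix completion. arXiv:2611.40571.

[8] H. Yan et al. Achieving order-optimal matrix completion via nuclear norm minimization. arXiv:2612.05894.

[9] A. Singer and M. Cucuringu. Uniqueness of low-rank matrix completion by rigidity theory. *SIAM J. Matrix Anal. Appl.*, 2010.

[10] F. Király, L. Theran, and R. Tomioka. The algebraic combinatorial approach for low-rank matrix completion. *JMLR*, 2015.

[11] A. Lew, E. Nevo, Y. Peled, and O. Raz. Sharp threshold for rigidity of random graphs. *Bull. London Math. Soc.*, 2023.

[12] Y. Peled and N. Peleg. On the rigidity of random graphs in high-dimensional spaces. arXiv:2412.13127.

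[13] H. Hamaguchi and S. Tanigawa. Sample complexity of low-rank tensor recovery from uniformly random entries. arXiv:2408.03504.

[14] E. Riegler, D. Stotz, and H. Bölcskei. Information-theoretic limits of matrix completion. arXiv:1504.04970.

[15] H. Pfister, O. Sprumont, and G. Zémor. Classical tensor codes and quantum Tanner codes achieve capacity on erasure channels. arXiv:2611.14087.

[16] J. Edmonds. Matroid partition. In *Mathematics of the Decision Sciences*, AMS, 1968.

[17] A. Montanari. Estimating random variables from random sparse observations. *European Trans. Telecommunications*, 2008.

[18] A. Coja-Oghlan, A. Ergür, P. Gao, S. Hetterich, and M. Rolvien. The rank of sparse random matrices. In *SODA*, 2020.

[19] S. Dughmi, T. Roughgarden, and Q. Yan. From convex optimization to randomized mechanisms. In *STOC*, 2011.

[20] D. Aldous. Weak concentration for first passage percolation times on graphs and general increasing set-valued processes. *ALEA*, 2016.

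[21] T. Jordán. Extremal problems and results in combinatorial rigidity. In *Japanese-Hungarian Symposium on Discrete Mathematics*, 2017.

[22] A. Massarenti and M. Mella. Bronowski's conjecture and the identifiability of projective varieties. *Duke Math. J.*, 2024.

[23] D. Karger. Random sampling and greedy sparsification for matroid optimization problems. *Mathematical Programming*, 1998.

---

# Supplementary Material

Section 1 proves Theorem 1, and Section 2 proves Theorem 2.

## 1 Proof of Theorem 1

Lemma 3 gives deterministic conditions for uniqueness: either **C1** together with **C2**, or **C3** alone. Lemmas 7 and 10 show that the first pair holds soon after the packing time when $r$ is bounded. Lemma 11 does the same for **C3** when $r$ is large. Section 1.5 combines these results.

Put $u_i=X^\top a_i$ and $v_j=Y^\top b_j$, so that $M_{ij}=u_i\cdot v_j$. The dot product is bilinear, also over $\mathbb C$. By genericity, any $r$ independent vectors $a_i$ give independent $u_i$, and likewise for columns. Assumption B therefore implies:

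$$\text{no hyperplane of }\mathbb R^r\text{ contains more than a fraction }\eta\text{ of the }u_i\text{, or of the }v_j. \tag{4}$$

In particular, for $r$ independent uniform rows $I_0$ and $r$ independent uniform columns $J_0$, the block $M_{I_0J_0}$ is singular with probability at most $2r\eta$. Property (4) also holds in rank $r+1$, after generic columns are appended to $X$ and $Y$.

Let $D=r(r_a+r_b)$. A *motion* is a pair $\xi=(P,Q)\in\mathbb R^{r_a\times r}\times\mathbb R^{r_b\times r}\cong\mathbb R^D$. Write $p_i=P^\top a_i$ and $q_j=Q^\top b_j$. The *true equation* at $(i,j)$ is the linearization

$$\ell_{ij}(\xi):=p_i\cdot v_j+u_i\cdot q_j=0.$$

For a list $S$, let $\ker(S)$ be the solution space of its true equations. It contains the $r^2$-dimensional space $\mathcal G=\{(XG,-YG^\top):G\in\mathbb R^{r\times r}\}$.

Replacing $(X,Y)$ by $(XG,YG^{-\top})$, for a real invertible $G$, preserves $M$, (4) and $\dim\ker(S)$. If the $u_i$ with $i\in I_0$ form a basis, we can use this to make them the standard basis. We call this *normalizing at $I_0$*. When $M_{I_0J_0}$ is invertible, it gives

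$$v_j=M_{I_0,j},\qquad u_i^\top=M_{i,J_0}M_{I_0J_0}^{-1}. \tag{5}$$

Fix $0<\epsilon\le1/100$. An integer $N$ is *admissible* if $\mathbb P[\tau_r\le N]\ge\epsilon$, which forces $N\ge D$. For such $N$, put

$$\Delta=\lceil\epsilon N\rceil,\qquad t_1=\lfloor(1+5\epsilon)N\rfloor.$$

The symbol $o(\cdot)$ refers to $c\to0$ with $\epsilon$ fixed, uniformly over instances and admissible $N$. We always take $c$ sufficiently small. The hypotheses give

$$\eta=o(1),\qquad 1/N=o(1),\qquad (r+\ln N)^2\ln^3N=o(N). \tag{6}$$

### 1.1 Deterministic Conditions for Uniqueness

Let $K_S$ be the field generated by the entries of $A$ and $B$ and by the $M_{ij}$ with $(i,j)\in S$. Let $\mathcal Z_S$ be the set of complex matrices $Z$ of rank at most $r$ that fit the observations in $S$.

The matrix $Z_0$ is a generic point of the irreducible variety of matrices of rank at most $r$, so $\mathcal Z_S$ is a generic fibre. We use the following standard consequences. The set $\mathcal Z_S$ is irreducible over $K_S$, and it is the Zariski closure of the conjugates $\sigma Z_0$, $\sigma\in\operatorname{Aut}(\mathbb C/K_S)$. By the Jacobian criterion, all of its complex components have dimension

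$$d(S)=\dim\ker(S)-r^2.$$

If $d(S)>0$, the constant rank theorem gives infinitely many real solutions near $Z_0$. With $\deg$ denoting the sum of the degrees of the components, define

$$\Phi(S)=d(S)+\log_2\deg\mathcal Z_S.$$

**Lemma 1.** *(a) Add a position $e$ to $S$. If $M_e$ is transcendental over $K_S$, then $d$ falls by one and the degree does not increase. If $M_e$ is algebraic of degree $k$, then $d$ is unchanged and the degree is divided by $k$.*

*(b) Let $E\subset\mathbb C$ be a finite extension of $K_S$, and let $Z_0=XY^\top$ be any rank factorization. Let $\mathcal L\subseteq\mathbb C^D$ be an affine space that contains $(\sigma X,\sigma Y)$ for all $\sigma\in\operatorname{Aut}(\mathbb C/E)$. Suppose that all but $q$ of the equations $a_i^\top X'Y'^\top b_j=M_{ij}$, $(i,j)\in S$, hold identically for $(X',Y')\in\mathcal L$. Then*

$$\deg\mathcal Z_S\le[E:K_S]\;2^{\min\{\dim\mathcal L,\ q+d(S)\}}.$$

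*In particular, $\deg\mathcal Z_S\le2^D$ for every $S$.*

*Proof.* (a) In the first case, the new set is a hyperplane section of $\mathcal Z_S$ of dimension $d(S)-1$, and Bézout's inequality applies. In the second case, the entry at $e$ takes exactly $k$ values on $\mathcal Z_S$. The $k$ level sets are conjugate, so they have equal degrees.

(b) Let $\mathcal Z'$ be the closure of the conjugates of $Z_0$ over $E$. The set $\mathcal Z_S$ is a union of at most $[E:K_S]$ conjugates of $\mathcal Z'$. Thus $\mathcal Z'$ has pure dimension $d(S)$ and degree at least $\deg\mathcal Z_S/[E:K_S]$.

Let $\mathcal W\subseteq\mathcal L$ be defined by the $q$ remaining equations. Its image under $(X',Y')\mapsto X'Y'^\top$ is constructible, lies in $\mathcal Z_S$, and contains a dense open subset of $\mathcal Z'$. Now intersect with $d(S)$ general affine hyperplanes. This leaves finitely many points of $\mathcal Z_S$, at least $\deg\mathcal Z'$ of which are in the image.

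Their preimage in $\mathcal L$ is defined by $q+d(S)$ polynomials of degree at most two, and each of its components maps to a single point. Impose these polynomials one at a time. By Bézout's inequality, the sum of $\deg$ over the components at most doubles at each step, and the sum of $2^{\dim}\deg$ does not increase. So there are at most $2^{q+d(S)}$ components, and also at most $2^{\dim\mathcal L}$. $\square$

Call a number or vector *known* if its entries lie in $K_S$. Let $w(S)$ be the fraction of entries of $M$ that are not known. A row or column is *lost* if more than half of its entries are not known. A position is a *corner* if both its row and its column are lost. Let $\kappa(S)$ be the number of members of $S$ that are corners.

At most a fraction $4w(S)^2$ of all positions are corners. A corner for $S$ is also a corner for every sublist of $S$.

**Lemma 2.** *If $\eta\le1/(100r)$ and $w(S)\le1/(100r^2)$, then $\Phi(S)\le\kappa(S)+2d(S)$.*

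*Proof.* Choose $I_0$ and $J_0$ at random, and write $w=w(S)$. The block $M_{I_0J_0}$ is singular or not known with probability at most $2r\eta+r^2w$. By Markov's inequality, with probability at most $4rw$ more than a quarter of the vectors $M_{i,J_0}$ are not known. The same holds for the vectors $M_{I_0,j}$. These probabilities sum to less than one, so some choice avoids all of these events.

Normalize at this $I_0$. By (5), three quarters of the $u_i$ and three quarters of the $v_j$ are known. If row $i$ is not lost, then $M_{ij}$ and $v_j$ are both known for a quarter of the columns. These $v_j$ span $\mathbb R^r$ by (4), so $u_i$ is known. The same argument applies to columns.

Define $\mathcal L$ by fixing $u_i$ and $v_j$ for the rows and columns that are not lost, and then imposing the observations that are not corners. These observations have become linear equations. Apply Lemma 1(b) with $E=K_S$ and $q=\kappa(S)$. $\square$

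**Lemma 3.** *Consider the following conditions on $S$.*

- **C1**: $\ker(S)=\mathcal G$.
- **C2**: $w(S)\le1/(100r^2)$ and $\kappa(S)=0$.
- **C3**: **C1** holds in rank $r+1$, after generic columns $x$ and $y$ are appended to $X$ and $Y$.

*If $\eta\le1/(100r)$, then **C1** and **C2** together imply $\mathcal Z_S=\{Z_0\}$. Condition **C3** alone also implies $\mathcal Z_S=\{Z_0\}$.*

*Proof.* In the first case, Lemma 2 gives $\Phi(S)=0$.

For the second, let $\mathcal R(Z)=(a_i^\top Zb_j)_{(i,j)\in S}$, and let $T=\{PY^\top+XQ^\top\}$ with $P,Q$ complex. By **C3**, the map $\mathcal R$ is injective on $T+\{xz^\top:z\in\mathbb C^{r_b}\}$.

The space $\mathcal R(T)$ is the tangent space at $\mathcal R(Z_0)$ to the closure of the image of the rank-$r$ matrices. It is therefore defined over $K_S$. Hence $\mathcal R(\sigma T)=\mathcal R(T)$ for every $\sigma\in\operatorname{Aut}(\mathbb C/K_S)$.

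Let $z$ be a column of $\sigma Y$. Then $xz^\top\in\sigma T$, so $xz^\top$ has the same observations as some element of $T$. Injectivity gives $xz^\top\in T$. Since $x$ is outside the column space of $X$, the vector $z$ is in the column space of $Y$. Thus $\sigma Z_0-Z_0\in T$, and injectivity gives $\sigma Z_0=Z_0$. $\square$

### 1.2 When Condition C1 Holds

#### 1.2.1 Free Equations and Poisson Sampling

A *free equation* at $(i,j)$ is $p_i\cdot g+h\cdot q_j=0$, where $g,h\in\mathbb R^r$ are fresh standard Gaussian vectors. Unless a position is specified, true and free equations are placed at independent uniform positions. To *pin* row $i$ or column $j$ is to impose $p_i=0$ or $q_j=0$. The *kernel* of a system is its solution space.

**Lemma 4.** *(a) If $S$ is $r$-packed, free equations on $S$ almost surely have zero kernel. Otherwise no choice of the coefficients $g,h$ gives zero kernel.*

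*(b) Let $\tau_{\rm fin}$ be the first time at which **C1** holds. Then $\tau_r\le\tau_{\rm fin}+\Theta$, where $\Theta\ge0$ and $\mathbb E\Theta\le2r^2$.*

*Proof.* (a) The coefficient matrix has $2r$ blocks of columns, one for each column of $P$ or $Q$. Expand a $D\times D$ minor along these blocks. The terms correspond to ordered partitions of its rows into $r$ sets of size $r_a$ and $r$ sets of size $r_b$. Each term is a monomial in the coefficients times a product of minors of $A$ and $B$, and different partitions give different monomials. So some minor is a nonzero polynomial exactly when $S$ is $r$-packed.

(b) Use the coefficients $(g,h)=(v_j,u_i)$ until time $\tau_{\rm fin}$. This leaves the kernel $\mathcal G$, on which $p_i=G^\top u_i$. Then, for $l=1,\dots,r$, take $h=0$ and let $g$ be the $l$th coordinate vector, until the newly sampled $u_i$ span $\mathbb R^r$. This forces the $l$th column of $G$ to vanish. By (4), each of these stages takes at most $r/(1-\eta)$ samples in expectation. Now apply (a). $\square$

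The next lemma is due to [19]. We include its proof in the form that we need.

**Lemma 5.** *Let $\nu$ be a finite measure on the linear functionals of a finite-dimensional space. Let $f(\nu)$ be the expected dimension of the common kernel of a Poisson process with intensity $\nu$. Then $f$ is nonincreasing and convex.*

*Proof.* Monotonicity is clear. Along a segment $\nu_0+s\pi$, the second derivative of $f$ is the expected integral, against $\pi\otimes\pi$, of the second difference of the dimension when two functionals are added. This difference is $1$ if the functionals are nonzero and proportional on the current kernel, and is $0$ otherwise. The integral is thus the sum of $\pi(C)^2$ over the proportionality classes $C$, which is nonnegative. $\square$

#### 1.2.2 Bounding the Dimension of the Kernel

**Lemma 6.** *Let $\mathcal K$ be any space of motions. The expected dimension left after imposing $s$ true equations on $\mathcal K$ exceeds that left by $s$ free equations by at most $2\eta s+2r\sqrt s$.*

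*Proof.* Let $s\ge1$. Choose $k$ uniformly from $\{0,\dots,\lceil\sqrt s\rceil-1\}$, and pin $k$ independent uniform columns. This lowers the dimension by at most $r\sqrt s$. We then replace the free equations by true ones, one at a time.

Consider one replacement. On the kernel of the pins and the other equations, let $\mathcal P_i$ be the span of the $r$ coordinate functionals of $p_i$. Define $\mathcal Q_j$ in the same way from $q_j$. A free equation at $(i,j)$ lowers the dimension, almost surely, exactly when $\mathcal P_i+\mathcal Q_j\ne0$.

Suppose that $\mathcal P_i+\mathcal Q_j\ne0$ but the true equation does not lower the dimension. Then either $\mathcal P_i\cap\mathcal Q_j\neq0$, or both $p_i\cdot v_j$ and $u_i\cdot q_j$ vanish identically. By (4), the second alternative has probability at most $2\eta$. So the expected loss is at most $2\eta+\mathbb E\dim(\mathcal P_i\cap\mathcal Q_j)$.

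Pinning one more column $j$ lowers $\dim\mathcal P_i$ by exactly $\dim(\mathcal P_i\cap\mathcal Q_j)$. Since $\dim\mathcal P_i\le r$, the average over $k$ telescopes and gives $\mathbb E\dim(\mathcal P_i\cap\mathcal Q_j)\le r/\sqrt s$. Summing over the $s$ replacements proves the lemma. $\square$

Changing one equation changes the dimension of a kernel by at most one. For $s$ independent equations, McDiarmid's inequality therefore bounds the probability of a deviation $x$ from the mean, in either given direction, by $e^{-2x^2/s}$. In particular, if $O(N)$ independent equations have zero kernel with probability at least $\epsilon/2$, their expected kernel dimension is $o(N)$. Lemmas 4 and 6 now give

$$\mathbb E\dim\ker(\Omega_N)=o(N)\qquad\text{for admissible }N. \tag{7}$$

#### 1.2.3 From a Small Kernel to C1

**Lemma 7.** *For admissible $N$, the list $\Omega_{t_1}$ satisfies **C1** with probability at least $\mathbb P[\tau_r\le N]-2\epsilon$.*

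*Proof.* Put $N_1=\lceil(1+2\epsilon)N\rceil$ and $L=\lceil8r+128\ln N\rceil$. A *thinned equation* is free with probability $1-\epsilon$, and is $0=0$ otherwise. With probability $1-o(1)$, a collection of $N_1$ thinned equations includes $N$ free ones. By Lemma 4(a), it has zero kernel with probability at least $\mathbb P[\tau_r\le N]-o(1)$. Its expected kernel dimension is therefore $o(N)$.

For $0\le s\le N_1$, let the system $H_s$ consist of $s+\Delta$ true equations, $N_1-s$ thinned equations, and pins on $L$ uniform rows and $L$ uniform columns. All choices are independent. The systems $H_s$ and $H_{s+1}$ differ in one equation. Let $\mathcal K$ be the kernel of their common part.

*Step 1: with probability $1-O(N^{-3})$, every motion in $\mathcal K$ has $p_i\ne0$ on at most a fraction $\epsilon/2$ of the rows, and $q_j\ne0$ on at most a fraction $\epsilon/2$ of the columns.*

First impose $s$ true and $N_1-s-1$ thinned equations. By Lemma 6 the expected dimension is $o(N)$. By McDiarmid's inequality it is at most $\epsilon^2N/8$, except with probability exponentially small in $N$.

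Next impose the other $\Delta$ true equations in turn. Call a position *active* if $\ell_{ij}$ is nonzero on the current kernel. Suppose that more than a fraction $\epsilon/4$ of the positions are active at the end. Then each of these equations had conditional probability above $\epsilon/4$ of lowering the dimension, while at most $\epsilon^2N/8$ did so. By Chernoff's bound this has probability at most $e^{-\epsilon^2N/32}$.

Call a row *quiet* if at most half of its positions are now active. Outside the events above, all but a fraction $\epsilon/2$ of the rows are quiet. Finally impose the pins. For a quiet row $i$, each pinned column $j$ at an inactive position gives $p_i\cdot v_j=0$. Until these $v_j$ span $\mathbb R^r$, each pin enlarges their span with probability at least $1/2-\eta\ge1/4$. So $p_i$ vanishes on $\mathcal K$, except with probability $e^{-L/32}\le N^{-4}$.

Apply this to at most $r_a$ quiet rows whose features span those of all quiet rows, and argue in the same way for columns. Since $r_a+r_b\le N$, Step 1 follows.

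*Step 2: replacing one equation.*

Condition on a kernel $\mathcal K$ as in Step 1. Unless $\dim\mathcal K=1$, the last equation has no influence on whether the final kernel is zero. So let $\mathcal K$ be spanned by a motion that is nonzero on fractions $\alpha,\beta\le\epsilon/2$ of the rows and columns.

A thinned equation removes this motion with probability at most $(1-\epsilon)(\alpha+\beta)$. A true equation removes it if $q_j=0$ and $p_i\cdot v_j\ne0$, and also if $p_i=0$ and $u_i\cdot q_j\ne0$. By (4), this has probability at least

$$\alpha(1-\beta-\eta)+\beta(1-\alpha-\eta)\ge(1-\epsilon)(\alpha+\beta).$$

Each replacement thus lowers the probability of a zero kernel by at most $O(N^{-3})$. Consequently $\Omega_{N_1+\Delta}$, together with the pins, has zero kernel with probability at least $\mathbb P[\tau_r\le N]-o(1)$.

*Step 3: removing the pins.*

Call $\Omega=\Omega_{N_1+\Delta}$ *good* if, given $\Omega$, the pins make the kernel zero with probability at least $\epsilon$. Then $\Omega$ is good with probability at least $\mathbb P[\tau_r\le N]-\epsilon-o(1)$. Fix a good $\Omega$.

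Draw $L'=L\lceil2\epsilon^{-1}\ln N\rceil$ uniform rows and as many uniform columns. With probability $1-O(N^{-2})$, pinning all of them would make the kernel zero, and their vectors $u_i$ and $v_j$ both span $\mathbb R^r$.

In that case, observing all $L'^2$ positions of the resulting block reduces the kernel to $\mathcal G$. Indeed, take a motion in the new kernel, and subtract an element of $\mathcal G$ so that $p_i=0$ on $r$ drawn rows with independent $u_i$. The block equations give $q_j=0$ on all drawn columns, and then $p_i=0$ on all drawn rows. So the motion is zero.

Now sample each of the $L'^2\le N$ block positions with Poisson intensity $3\ln N$. All are observed with probability $1-O(N^{-2})$. The expected dimension of the kernel modulo $\mathcal G$ is therefore $O(DN^{-2})=o(1)$.

Averaged over the choice of the block, this intensity is uniform on $[n]\times[m]$. Its total mass is $3L'^2\ln N$, which is $o(N)$ by (6). By Lemma 5 and Jensen's inequality, a uniform Poisson sample of that mass also leaves expected dimension $o(1)$ modulo $\mathcal G$. Hence $\Delta$ further uniform observations give **C1** with probability $1-o(1)$. Since $N_1+2\Delta\le t_1$, the lemma follows. $\square$

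### 1.3 When Condition C2 Holds

In this subsection $r$ is fixed, and $c$ may depend on it. Lemma 1 still allows exponentially many solutions when **C1** first holds. We first reduce this number to $2^{\gamma N}$ for a small $\gamma$, and then to one.

#### 1.3.1 Factorizations That Agree on Many Entries

**Lemma 8.** *Let $0<\rho<1$ and $\rho'=\rho^{(r+1)^2}/2$, and assume $2r\eta\le\rho'$. Let $u_i',v_j'\in\mathbb C^r$ be arbitrary vectors with $u_i'\cdot v_j'=u_i\cdot v_j$ on a set $W$ of positions. Then there are at most $1/\rho'$ invertible matrices $G$ such that all but $\rho nm$ positions of $W$ satisfy*

$$u_i'=Gu_i,\qquad v_j'=G^{-\top}v_j \tag{8}$$

*for one of them. Each $G$ is a rational function of $r$ pairs $(u_i,u_i')$ from rows that meet $W$.*

*Proof.* Suppose that the part $W'$ of $W$ not yet covered has density above $\rho$. Draw $r+1$ rows and $r+1$ columns independently. By two applications of Jensen's inequality, all of their positions lie in $W'$ with probability at least $2\rho'$. The leading $r\times r$ block of $M$ is singular with probability at most $\rho'$.

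So there is an invertible block $I_0\times J_0$ such that $(I_0\cup\{i\})\times(J_0\cup\{j\})\subseteq W'$ for at least $\rho'nm$ positions $(i,j)$. The two factorizations of $M_{I_0J_0}$ differ by a matrix $G$, as in (8). The equations on $\{i\}\times J_0$ and $I_0\times\{j\}$ then give (8) at each of these positions. Remove them from $W'$ and repeat. $\square$

#### 1.3.2 Bounding the Number of Solutions

The idea is that almost every observation forces a conjugate solution to have the form (8). That form turns the conjugate into a motion, and (7) shows that the motions span a small space.

**Lemma 9.** *For every $\gamma>0$, if $c$ is small enough in terms of $r$, $\epsilon$ and $\gamma$, then $\mathbb E\Phi(\Omega_{t_1})\le\gamma N$ for all admissible $N$.*

*Proof.* Let $\zeta>0$ be small in terms of $r$ and $\gamma$. Put $b=\lceil2^{2/(\epsilon\zeta)}\rceil$ and $b'=b^{r^2+r}$.

*Step 1: most entries have bounded degree.*

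Call an entry *wild* for $S$ if it is transcendental over $K_S$, or algebraic of degree above $b$. The set of wild entries shrinks as $S$ grows. By Lemma 1, at most $d(\Omega_N)+D/\log_2b$ samples after time $N$ are wild on arrival. By (7), the expected fraction of wild entries at any time $t\ge N+\Delta$ is at most

$$\frac{o(N)+N/\log_2b}{\Delta}\le\zeta. \tag{9}$$

*Step 2: most observations force (8).*

Let $k=\lceil1/\epsilon\rceil+2$ and $S=\Omega_{k\Delta}$, so that $|S|\le t_1$. Split $S$ into consecutive blocks $S_1,\dots,S_k$ of length $\Delta$. Each $S\setminus S_l$ has at least $N+\Delta$ members, so (9) applies to it. Write $E_l=K_{S\setminus S_l}$.

Draw $I_0$ and $J_0$ independently of $S$. If $M_{I_0J_0}$ is singular, call every position irregular. Otherwise normalize at $I_0$ and proceed as follows for each $l$.

Call a row or column *tame* if its vector $u_i$ or $v_j$ generates an extension of $E_l$ of degree at most $b'$. By (5), row $i$ and column $j$ are both tame unless one of $r^2+2r$ entries is wild for $S\setminus S_l$. For uniform $(i,j)$, each of these entries is at a uniform position independent of $S\setminus S_l$.

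List the conjugates over $E_l$ of each tame $u_i$ as $u_i^{(1)},\dots,u_i^{(b')}$, allowing repetitions. Do the same for the tame $v_j$. For each pair of indices $(x,y)$, apply Lemma 8 with $\rho=\zeta/b'^2$ to

$$W_{xy}=\{(i,j):\ i,j\text{ tame},\ u_i^{(x)}\cdot v_j^{(y)}=M_{ij}\}.$$

Let $\mathcal H_l$ be the set of all matrices obtained. Their number, and their degrees over $E_l$, are bounded in terms of $r$, $\epsilon$ and $\zeta$.

Call a position *regular for $l$* if its row and column are tame and it is not an exception in any of these applications. This definition depends only on $I_0$, $J_0$ and $S\setminus S_l$, so it is independent of $S_l$. Call a member of $S_l$ regular if its position is regular for $l$. The number $N_{\rm irr}$ of irregular members of $S$ then satisfies

$$\mathbb E N_{\rm irr}\le|S|\big(2r\eta+(r+1)^2\zeta\big). \tag{10}$$

*Step 3: conjugates give motions.*

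Suppose that $M_{I_0J_0}$ is invertible. Let $E$ be generated over $K_S$ by the entries of the matrices in $\mathcal H_1,\dots,\mathcal H_k$. Then $\log_2[E:K_S]\le C_0$, where $C_0$ depends only on $r$, $\epsilon$ and $\zeta$.

Let $\sigma\in\operatorname{Aut}(\mathbb C/E)$, and let $(i,j)\in S_l$ be regular. Since $\sigma$ fixes $E_l$ and $M_{ij}$, there is $G\in\mathcal H_l$ with $\sigma u_i=Gu_i$ and $\sigma v_j=G^{-\top}v_j$. Since $\sigma$ also fixes $G$, the second identity gives $\sigma^{-1}v_j=G^\top v_j$. Therefore

$$\ell_{ij}(\sigma X,-\sigma^{-1}Y)=Gu_i\cdot v_j-u_i\cdot G^\top v_j=0.$$

Thus $(\sigma X,-\sigma^{-1}Y)$ lies in the complex kernel $\mathcal N$ of the regular members of $S$. This space does not depend on $\sigma$, and $\dim\mathcal N\le\dim\ker(S)+N_{\rm irr}$.

Apply this to both $\sigma$ and $\sigma^{-1}$. It follows that $(\sigma X,\sigma Y)$ lies in the product of the two projections of $\mathcal N$, a space of dimension at most $2\dim\mathcal N$. Lemma 1(b) gives

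$$\Phi(S)\le3\dim\ker(S)+2N_{\rm irr}+C_0.$$

This also holds when the block is singular, since then $\Phi(S)\le2D\le2N_{\rm irr}$. Take expectations and use (7) and (10). Choosing first $\zeta$ and then $c$ small gives $\mathbb E\Phi(S)\le\gamma N$. Finally, $\Phi(\Omega_{t_1})\le\Phi(S)$ by Lemma 1(a). $\square$

#### 1.3.3 Removing the Remaining Solutions

**Lemma 10.** *If $c$ is small enough in terms of $r$ and $\epsilon$, then for each admissible $N$ there is an integer $t\in[t_1,(1+10\epsilon)N]$ such that*

$$\mathbb P[\Omega_{t_1}\text{ satisfies }\mathbf{C1}\text{ and }\Omega_t\text{ violates }\mathbf{C2}]\le\epsilon.$$

*Proof.* Apply Lemma 9 with a small $\gamma$, to be chosen at the end. Put $t_{l+1}=t_l+\Delta$ for $l=1,\dots,4$, so that $t_5\le(1+10\epsilon)N\le2N$. Write $\Phi_t=\Phi(\Omega_t)$ and $w_t=w(\Omega_t)$. Both are nonincreasing in $t$.

By Lemma 1(a), the next sample lowers $\Phi_t$ by at least one with conditional probability $w_t$. Hence

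$$\mathbb E[w_{t+\Delta}\mid\Omega_t]\le\Phi_t/\Delta. \tag{11}$$

In particular, $w_{t_2}\le1/(100r^2)$ except with probability $100r^2\gamma/\epsilon$. Let $\mathcal E$ be the event $d(\Omega_{t_1})\le1$. We allow dimension one so that a sample can be left out in Step 3.

*Step 1: few samples are corners.*

Put $\bar w=\max(w,1/N)$, and let $\Omega_t^{-s}$ be $\Omega_t$ without $e_s$. Call $s\le t$ *unstable* if $\bar w(\Omega_t^{-s})>2\bar w(\Omega_t)$. Let $\pi_t$ count the unstable indices, and let $\kappa_t'$ count the other indices whose samples are corners for $\Omega_t$.

A corner for $\Omega_t$ is a corner for $\Omega_t^{-s}$, and $e_s$ is independent of $\Omega_t^{-s}$. Therefore, for $t\le2N$,

$$\mathbb E\frac{\kappa_t'}{\bar w_t^2}\le4\sum_{s\le t}\mathbb E\frac{\mathbf 1[e_s\text{ is a corner for }\Omega_t^{-s}]}{\bar w(\Omega_t^{-s})^2}\le16t\le32N. \tag{12}$$

By exchangeability, $\mathbb E\pi_t=t\,\mathbb P[\bar w_{t-1}>2\bar w_t]$. The sequence $\bar w_t$ can halve at most $\log_2N$ times, so

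$$\sum_{t\le2N}\mathbb E\pi_t\le2N\log_2N. \tag{13}$$

*Step 2: $\sqrt\Phi$ decreases at a steady rate.*

For $t\ge t_2$, let $\mathcal B_t$ be the event that $\mathcal E$ holds, $w_{t_2}\le1/(100r^2)$ and $\Phi_t>N^{1/4}$. These events decrease with $t$. Put $\Lambda=\gamma^{-1/3}$.

Suppose that $\mathcal B_t$ holds, $\pi_t\le N^{1/4}/4$ and $\kappa_t'\le\Lambda N\bar w_t^2$. Lemma 2 gives $\Phi_t\le\kappa_t'+\pi_t+2$, and so $\Phi_t\le2\Lambda N\bar w_t^2$. For large $N$ this forces $\bar w_t>1/N$, so $\bar w_t=w_t$. Consequently

$$\mathbb E\big[\sqrt{\Phi_t}-\sqrt{\Phi_{t+1}}\ \big|\ \Omega_t\big]\ge\frac{w_t}{2\sqrt{\Phi_t}}\ge\frac1{\sqrt{8\Lambda N}}.$$

Sum over $t_2\le t<t_3$, and apply Markov's inequality to (12) and (13). This yields

$$\sqrt{\gamma N}\ge\mathbb E\sqrt{\Phi_{t_2}}\ge\frac{\Delta\big(\mathbb P[\mathcal B_{t_3}]-32/\Lambda\big)-8N^{3/4}\log_2N}{\sqrt{8\Lambda N}}.$$

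Hence $\mathbb P[\mathcal B_{t_3}]=O(\gamma^{1/3}/\epsilon)+o(1)$.

Put $\theta=N^{-2/3}$. If $\Phi_{t_3}\le N^{1/4}$, then (11) gives $w_{t_4}\le\theta$ with conditional probability $1-o(1)$. Altogether,

$$\psi:=\mathbb P[\mathcal E,\ w_{t_4}>\theta]=O(r^2\gamma^{1/3}/\epsilon)+o(1).$$

*Step 3: no corner remains.*

The sequence $w_t$ crosses $\theta$ at most once. So there is $t\in(t_4,t_5]$ with

$$\mathbb P[\mathcal E,\ w_{t-1}>\theta\ge w_t]\le\psi/\Delta. \tag{14}$$

Suppose that $\Omega_{t_1}$ satisfies **C1** and $\Omega_t$ violates **C2**. The case $w_t>\theta$ has probability at most $\psi$. Otherwise some $e_s$ is a corner for $\Omega_t$, and hence for $\Omega_t^{-s}$. For each $s$ there are two possibilities.

- If $w(\Omega_t^{-s})\le\theta$, then $e_s$ is a corner for $\Omega_t^{-s}$ with conditional probability at most $4\theta^2$.
- If $w(\Omega_t^{-s})>\theta$, move $e_s$ to place $t$. This does not change the distribution of the sequence. The new first $t_1$ samples include all but at most one of the old ones, so the new sequence satisfies $\mathcal E$. It therefore lies in the event of (14).

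The total probability is at most $\psi+4t\theta^2+t\psi/\Delta\le3\psi/\epsilon+o(1)$. This is at most $\epsilon$ when $\gamma$, and then $c$, are small enough. $\square$

### 1.4 When Condition C3 Holds

**Lemma 11.** *There is $r_0=r_0(\epsilon)$ such that, for $r\ge r_0$ and admissible $N$, the list $\Omega_{\lfloor(1+10\epsilon)N\rfloor}$ satisfies **C3** with probability at least $1-3\epsilon$.*

*Proof.* We first show that $\tau_r$ is concentrated, by the method of [20]. Let $\mu$ be the least value of $1-|I||J|/(nm)$ over pairs with $\operatorname{def}(I,J)\ge1$. By (2), $\mathbb E\tau_r\ge r/\mu$. The rows and columns on which a nonzero motion vanishes form such a pair. So a free equation shrinks any nonzero kernel with probability at least $\mu$.

Let $H(S)$ be the expected number of further samples needed to make $S$ $r$-packed. Deleting one member of an $r$-packed list leaves a free kernel of dimension at most one. Therefore $0\le H(S)-H(S+e)\le1/\mu$.

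The process $t+H(\Omega_t)$, stopped at $\tau_r$, is a martingale from $\mathbb E\tau_r$ to $\tau_r$. Before it stops, each decrease of $H$ has conditional mean one, and hence conditional variance at most $1/\mu$. Thus

$$\operatorname{Var}\tau_r\le\mathbb E\tau_r/\mu\le(\mathbb E\tau_r)^2/r.$$

Put $N'=\lceil(1+\epsilon)N\rceil$ and $N''=\lceil(1+\epsilon)N'\rceil$. By Chebyshev's inequality, admissibility gives $N\ge(1-(\epsilon r)^{-1/2})\mathbb E\tau_r$. A second application gives $\mathbb P[\tau_r>N']\le\epsilon^3$ when $r_0$ is large.

By Markov's inequality, with probability at least $1-\epsilon$, at least a fraction $1-\epsilon^2$ of the sublists of $\Omega_{N''}$ of length $N'$ are $r$-packed. Averaging (2) over these sublists gives, for all $I$ and $J$,

$$|\Omega_{N''}\setminus(I\times J)|\ge(1+\epsilon)(1-\epsilon^2)\,r\operatorname{def}(I,J)\ge(r+1)\operatorname{def}(I,J).$$

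So $\mathbb P[\tau_{r+1}\le N'']\ge1-\epsilon$. Lemma 7 used only (4) and (6), which also hold in rank $r+1$. Apply it in that rank at $N''$, and note that $(1+5\epsilon)N''\le(1+10\epsilon)N$. $\square$

### 1.5 Completing the Proof

For the finitely many ranks $r<r_0(\epsilon)$, combine Lemmas 3, 7 and 10. For $r\ge r_0(\epsilon)$, combine Lemmas 3 and 11. With $\lambda=10\epsilon$, and with $c$ depending only on $\epsilon$, we obtain

$$\mathbb P[\tau_{\rm rec}\le(1+\lambda)N]\ge\mathbb P[\tau_r\le N]-\lambda. \tag{15}$$

This is trivial when $N$ is not admissible, so it holds for all $N\ge0$.

By Lemma 4(b), $\tau_{\rm rec}\ge\tau_{\rm fin}\ge\tau_r-\Theta$. Here $\tau_r\ge D$ and $\mathbb E\Theta\le2r^2=o(D)$. Before time $\tau_{\rm fin}$ there are infinitely many real solutions. Markov's inequality now gives the lower bound and the last assertion of the theorem, with probability $1-o(1)$.

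For the upper bound, put $\bar\tau=\mathbb E\tau_r$ and $\hat\tau=\bar\tau/\sqrt\lambda$, and let

$$V=\min\Big(\frac{\tau_{\rm rec}}{1+\lambda},\hat\tau\Big)-\min(\tau_r,\hat\tau).$$

Integrating (15) over $[0,\hat\tau]$ gives $\mathbb EV\le\sqrt\lambda\,\bar\tau$. Also $V\ge-\lambda\tau_r-\Theta$. Hence $\mathbb E\max(V,0)\le3\sqrt\lambda\,\bar\tau$.

Restarting the sampling after every $N$ steps shows that $\bar\tau\le N/\mathbb P[\tau_r\le N]$. Together with Markov's inequality, this shows that, except with probability $O(\lambda^{1/8})$,

$$V\le\lambda^{1/4}\bar\tau\qquad\text{and}\qquad\lambda^{1/8}\bar\tau\le\tau_r\le\hat\tau/2.$$

On this event $\tau_r+V\le(1+\lambda^{1/8})\tau_r<\hat\tau$, so $\tau_{\rm rec}\le(1+\lambda)(1+\lambda^{1/8})\tau_r$. Choosing $\epsilon$ small in terms of $\delta$ proves Theorem 1. $\square$

## 2 Proof of Theorem 2

For the first bound, let $(I,J)$ attain (3) and put $k=\operatorname{def}(I,J)\ge1$. If $N\le(1-\delta)r\Gamma$, the number of samples outside $I\times J$ is binomial with mean at most $(1-\delta)rk$. By (2), packing requires it to reach $rk$. By Chernoff's bound this has probability at most $e^{-\delta^2rk/2}$.

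For the second bound, put $N=\lceil(r+\sqrt{2rz}+2z)\Gamma\rceil$. Since $\Gamma$ is rational, there is a positive integer $k$ such that $r'=knm/\Gamma$ is an integer. By (2) and (3), the list that contains $k$ copies of every position is $r'$-packed. It therefore contains $r'$ disjoint groups of $r_a+r_b$ members each. In every group, $r_a$ members have row features forming a basis, and the other $r_b$ have column features forming a basis.

Choose one group uniformly, and place free equations on each of its members with Poisson intensity $N/\Gamma$. The average intensity at any position is at most $(N/\Gamma)k/r'=N/(nm)$.

If every member of the group receives at least $r$ equations, the kernel is zero by Lemma 4(a). Each missing equation raises its dimension by at most one. So the expected dimension is at most

$$r(r_a+r_b)\,\mathbb P[\operatorname{Poisson}(N/\Gamma)<r]\le r(r_a+r_b)\exp\Big(-\frac{(N/\Gamma-r)^2}{2N/\Gamma}\Big)\le r(r_a+r_b)e^{-z}.$$

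By Lemma 5, the same bound holds for a $\operatorname{Poisson}(N)$ number of free equations at uniform positions. By Lemma 4(a), it also bounds the probability that these positions are not $r$-packed. A $\operatorname{Poisson}(N)$ variable is at most $N$ with probability at least $1/2$, so $\mathbb P[\tau_r>N]\le2r(r_a+r_b)e^{-z}$. $\square$
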